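# A SHORT PROOF THAT SCREEN LAYOUT OPTIMIZATION IS FIXED-PARAMETER TRACTABLE IN THE COVERED AREA

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Application Screen Layout Optimization Problem, rectangles with integer sides are centered at points of a grid, without overlap, so as to cover as much of a screen as possible. González *et al.* showed that the problem is NP-hard and, through seven reduction rules, that it is fixed-parameter tractable in the area $k$ to be covered. We replace these rules with one application of a classical packing idea: once its items are pushed left and down, a solution is determined by at most $4k$ integers between $0$ and $k$. The resulting algorithm takes time $k^{4k}N^{O(1)}$ on inputs of length $N$, and the grid may be arbitrarily fine or unevenly spaced. We also give a short hardness proof that remains valid when the grid is listed point by point.

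**Mathematics Subject Classification.** 68Q27, 90C27.

*Keywords.* Screen layout, rectangle packing, fixed-parameter tractability.

## 1. INTRODUCTION

A multimedia application often has more visual items than its screen can show, and its designer positions them with the help of a grid. González *et al.* [5] modeled the choice of items and positions as the following problem, abbreviated ASLOP.

**APPLICATION SCREEN LAYOUT OPTIMIZATION PROBLEM**

- **Input:** A screen $R=[0,W]\times[0,H]$ and a collection $M$ of rectangular media items, all with positive integer sides, together with a finite grid $C=X\times Y\subseteq R$ of candidate centers.
- **Goal:** Find a layout of maximum total area. A *layout* centers some of the items at points of $C$, axis-parallel and unrotated, so that they lie in $R$ and have pairwise disjoint interiors. Each item is used at most once.

The decision version asks for a layout of area at least a given positive integer $k$. Grid coordinates are rational, and we allow two encodings. A *listed* grid is given point by point and may be unevenly spaced. A *compact* grid is evenly spaced and is given, on each axis, by its first coordinate, its spacing and its number of coordinates, in binary.

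Two theorems are proved in [5]: ASLOP is NP-hard (Theorem 2.1), and it is fixed-parameter tractable with parameter $k$ (Theorem 2.2). The second carries most of the mathematical work, and it is the one that this paper simplifies. Our proof uses no reduction rules, no estimate on the size of the screen or the spacing of the grid, and no external theorem. We also prove the first theorem. That argument is about as long as the original, and its advantage is that it covers both encodings.

Section 1.1 discusses the earlier proofs and the origin of the ideas used here. Section 2 proves the two theorems, numbered as in [5]. Section 3 contains closing remarks.

### 1.1. Motivation and related works

The tractability proof in [5] is a kernelization. Four rules dispose of easy cases and bound the number of items. Two more contract the spacing of the grid and its margins. The last accepts every remaining instance whose screen has a side longer than $2k^2-k$, which requires constructing a layout on such a screen. Each rule must be shown to preserve the answer. The rules bound the screen, but they bound the number of grid points only if the spacing is bounded from below. The proof given here avoids all these estimates by bounding the description of a solution, instead of the size of the instance.

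Its ingredients are classical in Cutting and Packing. Pushing rectangles left and down gives the *normal patterns* of Herz [8] and of Christofides and Whitlock [2]; see also [3]. Finite encodings of packings include the sequence pairs of Murata *et al.* [11] and the O-trees of Guo, Cheng and Yoshimura [7]. The O-tree is the closest to our encoding, since it recovers the abscissa of each rectangle from the right edge of a parent rectangle. More recently, Browne *et al.* [1] obtained a parameterized algorithm for packing unit squares in polygons, by guessing how the squares are separated and solving monotone constraints over disconnected domains. Our contribution is the observation that the parent encoding survives rounding to a grid of centers, and that this alone proves the theorem of [5].

The choice of parameter matters. When the parameter is the number of packed items, two-dimensional knapsack is W[1]-hard [6].

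The hardness proof in [5] turns a SUBSET SUM instance with target $b$ into a grid with $3(2b+1)$ points. It is therefore a polynomial reduction for compact grids, but not for listed ones. We repeat its construction on several rows, which gives the standard reduction from 3-PARTITION to rectangle packing.

## 2. COMPUTATIONAL COMPLEXITY

For hardness, consider the following question about positive integers $a_1,\dots,a_n,b,m$:

> (Q) Are there $m$ pairwise disjoint sets of indices such that the $a_i$ sum to $b$ on each of them?

Question (Q) is NP-hard even when all numbers are written in unary, because it contains 3-PARTITION [4]. For $m=1$ and binary numbers, it is the NP-hard problem SUBSET SUM [9].

**Theorem 2.1.** *ASLOP is NP-hard, for listed and for compact grids, even if the grid is evenly spaced and all items have height one. For compact grids, the screen may also be required to have height one.*

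*Proof.* Take a screen of width $b$ and height $m$, an item of width $a_i$ and height $1$ for each $i$, and

$$X=\{0,\tfrac12,1,\dots,b\},\qquad Y=\{\tfrac12,\tfrac32,\dots,m-\tfrac12\},\qquad k=mb.$$

Every placed item lies in one of the $m$ unit rows of the screen. In a layout of area $mb$, the widths in each row therefore sum to $b$, so the answer to (Q) is *Yes*. Conversely, given $m$ sets as in (Q), fill one row with each set. All edges then have integer coordinates, so all centers lie in $X\times Y$.

The grid has $m(2b+1)$ points, so for unary numbers the reduction is polynomial in either encoding. With a compact grid it is also polynomial for binary numbers, and $m=1$ gives the last assertion. $\square$

We turn to the main theorem. Write

$$\lceil z\rceil_X=\min\{x\in X: x\ge z\},$$

which is undefined if there is no such $x$, and define $\lceil z\rceil_Y$ likewise. In both encodings, these roundings can be computed in polynomial time.

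**Theorem 2.2.** *For listed and for compact grids, the existence of a layout of area at least $k$ can be decided in time $k^{4k}N^{O(1)}$, where $N$ is the input length. In particular, ASLOP is fixed-parameter tractable with parameter $k$.*

*Proof.* An item of width $w$ and height $h$ fits somewhere if and only if it fits at $(\lceil w/2\rceil_X,\lceil h/2\rceil_Y)$. If an item of area at least $k$ fits, answer *Yes*. Otherwise, every item in every layout has sides less than $k$.

Suppose that some layout has area at least $k$. Each item has area at least $1$, so there is such a layout with $t\le k$ items. Among these finitely many layouts, choose one whose centers $(x_i,y_i)$ minimize $\sum_i(x_i+y_i)$. Let item $i$ have width $w_i$, height $h_i$ and right edge $e_i=x_i+w_i/2$. Put $e_0=0$ for the left border of the screen.

For each item $i$, let $p_i\in\{0,\dots,t\}$ be an index $j$ that maximizes $e_j$ subject to $e_j\le x_i-w_i/2$. The index $0$ always satisfies this condition. We claim that

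$$x_i=\lceil e_{p_i}+w_i/2\rceil_X. \tag{2.1}$$

The right-hand side $x'$ is defined and is at most $x_i$, because $x_i\in X$ and $x_i\ge e_{p_i}+w_i/2$. Move item $i$ to the grid point $(x',y_i)$. It stays on the screen, since $x'-w_i/2\ge e_{p_i}\ge0$. Before the move, every other item $j$ was entirely above, below, to the right or to the left of item $i$. A move to the left preserves the first three relations. It also preserves the fourth, since in that case $e_j\le e_{p_i}\le x'-w_i/2$. The result is thus a layout, and minimality gives $x'=x_i$.

Since $e_{p_i}<e_i$, following the pointers $i\mapsto p_i$ always leads to $0$. Hence (2.1) computes all the $x_i$ recursively from the widths and the pointers. By symmetry, the $y_i$ are computed from the heights and from pointers $q_i\in\{0,\dots,t\}$. All the centers are therefore determined by the table

$$(w_i,h_i,p_i,q_i)_{1\le i\le t},\qquad 1\le w_i,h_i\le k-1,\quad 0\le p_i,q_i\le t.$$

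The algorithm tries every such table with $1\le t\le\min(k,|M|)$ and computes its centers, discarding the table if the pointers cycle or a rounding is undefined. It answers *Yes* exactly when some table yields non-overlapping rectangles in $R$, of total area at least $k$, with no shape used more often than it occurs in $M$. An accepted table gives a solution, and we have shown that some table is accepted whenever a solution exists. There are at most $\sum_{t=1}^k\big((k-1)(k+1)\big)^{2t}=O(k^{4k})$ tables, and each is handled in time polynomial in $N$. $\square$

This completes the proof of both theorems. The argument of [5] has a by-product that is not part of its statement, namely an equivalent instance with at most $k^3$ items and screen sides $O(k^2)$. This too follows from (2.1), if we borrow from [5] the ideas of keeping $k$ items of each shape and shortening long gaps.

**Corollary 2.3.** *In polynomial time, an instance can be either decided or reduced to an equivalent one with the same $k$, at most $k^3$ items and screen sides at most $2k^2$. If all grid coordinates are multiples of $1/2$, this is a polynomial kernel.*

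*Proof.* Apply the single-item test above. If it does not answer *Yes*, delete the items of area at least $k$ and keep at most $k$ items of each remaining shape.

Consider the gaps between consecutive points of $\{0\}\cup X\cup\{W\}$. Shorten each gap of length at least $k+1$ by an integer, so that its length lies in $[k,k+1)$. Do the same vertically. This preserves integer screen sides and, where present, even spacing and half-integer coordinates. Containment and non-overlap depend only on inequalities $v-u\ge s$, where $u,v$ are among these points and $0<s<k$. None of these inequalities changes its truth value, so the instance is equivalent to the original.

All gaps are now shorter than $k+1$, so (2.1) gives $e_i\le e_{p_i}+w_i+k+1\le e_{p_i}+2k$. Hence $e_i\le2k^2$, and the same bound holds for top edges. We may therefore intersect the screen and the grid with $[0,2k^2]^2$. In the half-integer case, at most $4k^2+1$ coordinates remain on each axis. $\square$

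## 3. CONCLUSIONS AND FUTURE WORKS

ASLOP is fixed-parameter tractable in the covered area because a solution, pushed left and down, is determined by the shapes of at most $k$ items and by what blocks each of them. The algorithm consults the grid only to round a number up to the next available coordinate.

### 3.1. Future works

We have not tried to optimize the factor $k^{4k}$, and the enumeration is not intended for practical instances. It may be worth testing whether the pointer encoding is a useful search space for local search, as O-trees are in floorplanning.

### 3.2. Some generalizations of the problem

The proof of Theorem 2.2 treats each axis separately. It therefore applies to boxes with integer sides in any fixed dimension $d$, with centers in a product of $d$ finite sets. Each box needs $d$ sides and $d$ pointers, which gives $O(k^{2dk})$ tables.

The product form of $C$ is what guarantees that $(x',y_i)$ is a candidate center, and this hypothesis is unlikely to be removable. With an arbitrary set of centers, the problem includes that of selecting $k$ disjoint squares from a given family of axis-parallel unit squares, which is W[1]-hard [10].
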